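\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\game}{\mathcal{G}}
\newcommand{\pos}{\mathcal{P}}
\newcommand{\strat}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\score}{\operatorname{sc}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ptime}{\textsf{P}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\BPP}{\textsf{BPP}}
\newcommand{\Ppoly}{\textsf{P/poly}}
\newcommand{\PSPACE}{\textsf{PSPACE}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Not losing a draft is \PSPACE-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
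In the competitive assignment problem of Galliot, Oijid and S\'enizergues, Alice and Bob alternately pick agents from a common pool, and the score is the optimal assignment value of Alice's team minus that of Bob's. Strategy stealing shows that Alice, who starts, can always secure a nonnegative score, and these authors asked for an explicit strategy. We show that a polynomial-time strategy exists if and only if $\Ptime=\PSPACE$, even when every agent has at most two nonzero efficiencies, written in unary. Moreover, unless $\BPP=\PSPACE$, Alice cannot even keep the game close: for every $\varepsilon\in(0,1)$, every randomized polynomial-time strategy can be beaten by an expected margin of more than $n^{1-\varepsilon}$ on arbitrarily large instances with $n$ such agents and efficiencies at most $n^{\varepsilon}$. The two impossibility results persist for integer efficiencies below $100$, assuming $\Ptime\neq\NP$ and $\NP\not\subseteq\Ppoly$ respectively. In contrast, when every agent has at most one nonzero efficiency, we give a greedy rule that secures a nonnegative score.
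\end{abstract}

\section{Introduction}

\indent\indent\textbf{Drafts and strategy stealing.} The {\em competitive assignment problem}, or {\em draft game}, was introduced by Galliot, Oijid and S\'enizergues~\cite{GOS} as a model for drafts in sports and card games. Each agent of a pool has an efficiency for each task. Alice and Bob pick agents in turn, starting with Alice, and then each of them optimally assigns the resulting team to the tasks. The {\em score} is Alice's total efficiency minus Bob's. It is shown in~\cite{GOS} that comparing the optimal score with a given threshold is \PSPACE-complete, even for agents with at most two nonzero efficiencies. The reduction uses exponentially large efficiencies, and Alice leads by a huge margin from her very first pick.

A team captain usually wants something more modest than the optimal margin, namely a team that is at least as good as the opponent's. This is always achievable for Alice, by a strategy-stealing argument. The argument does not say which agents she should pick, and finding an explicit strategy is left open in~\cite{GOS}. There are reasons to expect one. If the value of a team were additive, picking the best free agent would do. More significantly, optimal play in sums of small games is \PSPACE-hard~\cite{morris}, and yet the theory of Milnor and Hanner~\cite{milnor,hanner} gives simple strategies that secure the mean value of a sum of scoring games. The mean value of a draft is zero~\cite{GOS}.

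The closest earlier work is by Bodwin and Grossman~\cite{BG}. They proved that finding a move promised by strategy stealing is \PSPACE-hard for poset games with a minimum, and for Maker-Maker games whose winning sets are given by a circuit. In the latter reduction, a single element decides which side of a hard game its owner plays, and thereby changes the meaning of all other elements. Assignment values leave much less freedom: they are submodular, and one agent never changes the value of a team by more than its largest efficiency.

Drafts are also studied in fair division, under the name {\em round-robin}, and assignment values are known there as {\em OXS valuations}. Goldberg, Hollender and Tyrovolas~\cite{GHT} recently proved that computing a subgame perfect equilibrium is \PSPACE-hard for two players with different submodular valuations, and \NP-hard for eleven players with OXS valuations. These results concern exactly optimal play. In this language, our question is whether the first of two players can efficiently make sure that she does not envy the other.

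\medskip

\textbf{Our contribution.} We answer the question of~\cite{GOS}, taking ``explicit'' to mean computable in polynomial time. Alice has a polynomial-time strategy that always ensures a nonnegative score if and only if $\Ptime=\PSPACE$. In fact, any strategy that never loses can be used as a black box to solve every problem of \PSPACE\ in polynomial time.

Randomization and approximation are of little help either. Unless $\NP\subseteq\Ppoly$, every randomized polynomial-time strategy can be beaten by an expected margin of more than $n^{1-\varepsilon}$ on arbitrarily large drafts with $n$ agents, all rated by integers below $100$. The exponent is best possible, since the score of such a draft is $O(n)$ in absolute value. Under the weaker assumption $\BPP\neq\PSPACE$, the same holds with efficiencies up to $n^{\varepsilon}$. All these results only need two nonzero efficiencies per agent. This is sharp, as we give an explicit strategy when there is only one.

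The difficulty is that every draft is a yes-instance, so the hard problem cannot be encoded in the outcome. Moreover, the usual way to force Alice into a given position is to offer her an overwhelmingly good agent, after which she is in no danger of losing. We instead build drafts containing many {\em keys}. These are agents that look alike, but each of which is worth one extra point if a certain word belongs to a hard language. The rest of the draft gives the first player an advantage that does not grow with the number of keys. To avoid losing, Alice must therefore collect almost as many valuable keys as Bob.

\medskip

\textbf{Overview of the results.} Section~\ref{sec:framework} sets up the notation and encodes \PSPACE\ in an auxiliary one-player covering game. Section~\ref{sec:hard} embeds this game in a draft, and derives the impossibility results for deterministic strategies (Theorem~\ref{thm:det}) and for randomized ones (Theorem~\ref{thm:rand}). Section~\ref{sec:otp} gives the strategy for agents with at most one nonzero efficiency (Theorem~\ref{thm:otp}). Section~\ref{sec:conclusion} discusses what remains open.

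\section{Framework and preliminary results}\label{sec:framework}

\subsection{The draft game}

An instance $\game$ is a multiset of $n$ {\em agents}. An agent $X$ is a vector of nonnegative integers indexed by the {\em tasks}, and $\|X\|$ is its largest entry. As in~\cite{GOS}, an {\em OTP} (resp.\ a {\em TTP}) is an agent with at most one (resp.\ two) nonzero efficiencies. For a team $\cX\subseteq\game$, let $\opt(\cX)$ be the largest total efficiency of a matching between $\cX$ and the tasks, where agents and tasks may be left unmatched. Clearly,
\[
\opt(\cX)\le \opt(\cX\cup\{X\})\le \opt(\cX)+\|X\|.
\]
If the final teams of Alice and Bob are $\cA$ and $\cB$, then the score is $\opt(\cA)-\opt(\cB)$. Alice maximizes it and Bob minimizes it.

A {\em position} $\pos$ specifies disjoint sets of agents held by Alice and Bob, of arbitrary sizes. The other agents are {\em free}. We write $\score_A(\pos)$ and $\score_B(\pos)$ for the optimal score when the next player is Alice and Bob respectively. Strategy stealing~\cite[Lemma~1]{GOS} gives
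\begin{equation}\label{eq:nz}
\score_B(\pos)\le\score_A(\pos).
\end{equation}
In the starting position these two numbers are opposite, so Alice can ensure a nonnegative score.

A {\em polynomial-time strategy} for Alice is an algorithm that receives the instance, and then outputs her picks as it is told Bob's, in total time polynomial in the size of the instance. A {\em randomized} strategy may also toss private coins. No computational restriction is placed on Bob.

\subsection{Comparing positions}

The first lemma is the usual domination argument, as in~\cite[Lemma~4]{GOS}.

\begin{lemma}\label{lem:exchange}
Let $X,Y$ be free agents in a position $\pos$. Suppose that, in every distribution of the free agents that gives $Y$ to Alice and $X$ to Bob, exchanging $X$ and $Y$ does not decrease the score. Then picking $X$ is at least as good as picking $Y$, for either player.
\end{lemma}

\begin{proof}
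Compare the position after the next player picks $X$ with the position after that player picks $Y$. Identify the free agent $Y$ of the former with the free agent $X$ of the latter. Corresponding plays either end with the same teams, or with teams that differ by the exchange of $X$ and $Y$. In the second case, the player does at least as well with $X$.
\end{proof}

\begin{lemma}\label{lem:release}
If $\pos'$ is obtained from $\pos$ by setting free an agent $X$ held by Alice, then $\score_A(\pos)\le\score_A(\pos')+2\|X\|$.
\end{lemma}

\begin{proof}
Let $\pos^+$ be $\pos$ with an additional free agent whose efficiencies are all zero. This addition changes neither $\score_A$ nor $\score_B$. Indeed, by induction on the number of free agents,
\[
\score_A(\pos^+)=\max(\score_A(\pos),\score_B(\pos)),\qquad
\score_B(\pos^+)=\min(\score_B(\pos),\score_A(\pos)),
\]
where the second argument corresponds to picking the new agent, and \eqref{eq:nz} applies. Now identify the new agent of $\pos^+$ with the free agent $X$ of $\pos'$. The scores of corresponding plays differ by at most $2\|X\|$.
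\end{proof}

\subsection{Tools from complexity theory}

We identify a language $L$ with its indicator function. By Shamir's theorem~\cite{shamir,shen}, every language in \PSPACE\ has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$. We also need the arithmetization behind this theorem.

\begin{lemma}[\cite{shamir,shen}, see also \cite{TV}]\label{lem:arith}
With a quantified Boolean formula $\psi$ on $k$ variables, one can associate an explicit field $\FF$ of characteristic $2$, with $2^{|\psi|}\le|\FF|\le 2^{3|\psi|}$, and polynomials $f_0,\dots,f_m:\FF^k\to\FF$ of total degree at most $d$, where $m$ and $d$ are polynomial in $|\psi|$, such that:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $f_0$ is constant and equal to the truth value of $\psi$;
\item $f_m$ can be evaluated in polynomial time;
\item for each $i<m$, one can find in polynomial time a coordinate $j_i$ such that $f_i(x)$ is computable in polynomial time from $x$ and the values of $f_{i+1}$ at the two points obtained from $x$ by setting coordinate $j_i$ to $0$ and to $1$.
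\end{enumerate}
In particular, $(\psi,i,x)\mapsto f_i(x)$ is computable in polynomial space.
\end{lemma}

\begin{theorem}[\cite{AA,BKS,ogihara}]\label{thm:mc}
Suppose that, for some constant $N$, a polynomial-time algorithm maps any $N$ CNF formulas to a vector of $\{0,1\}^N$ that differs from the vector of their satisfiability values. Then $\Ptime=\NP$.
\end{theorem}

A {\em learner} for $L$ has access to independent examples $(z,L(z))$, where $z$ follows an unknown distribution $\cD$ on $\{0,1\}^s$. It outputs a circuit, whose {\em error} is the probability under $\cD$ that it disagrees with $L$.

\begin{theorem}[Boosting \cite{schapire}]\label{thm:boost}
Suppose that a learner for $L$, running in time polynomial in $s$ and $1/\delta$, achieves error at most $0.45$ with probability at least $1-\delta$, for every $\cD$. Then another learner, running in time polynomial in $s$, $1/\eta$ and $1/\delta$, achieves error at most $\eta$ with probability at least $1-\delta$, for every $\cD$.
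\end{theorem}

\subsection{Covering processes}

A {\em covering process} $\Pi$ is a one-player game on a set of vertices with weights $w(u)\in\{0,\dots,4\}$. It consists of a fixed sequence of steps of two kinds.
\begin{itemize}[noitemsep]
\item A {\em coin step} specifies a vertex, which is marked if a fair coin comes up heads.
\item An {\em edge step} specifies a set of edges. The player, called the {\em controller}, chooses an endpoint of each edge and marks it.
\end{itemize}
Marks are permanent, a vertex may be marked several times, and the controller knows the outcomes of the earlier coins. The {\em cost} of a run is the total weight of the set of marked vertices at the end. The {\em value} $\val(\Pi)$ is the minimum expected cost. The value of a partial run is defined in the same way, conditionally on the steps already performed.

The next lemma combines the stochastic formulas of Papadimitriou~\cite{papadimitriou} with the textbook reduction from satisfiability to vertex cover~\cite{GJ}.

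\begin{lemma}\label{lem:process}
Let $L\in\PSPACE$. From a word $z$, one can build in polynomial time a covering process $\Pi$ with a distinguished vertex of weight at most $2$, called the {\em waiver}, such that
\[
\val(\Pi)-\val(\Pi^0)=1-L(z),
\]
where $\Pi^0$ is $\Pi$ with the weight of the waiver set to $0$. If $L\in\NP$, then $\Pi$ can be taken to have a single step.
\end{lemma}

\begin{proof}
A {\em stochastic formula} is a CNF formula whose variables are set in a fixed order. The {\em random} variables are set by fair coins, and the {\em existential} ones by a prover who knows the earlier values. Let $p$ be the maximum probability that the formula is satisfied.

Take Shamir's protocol for $L$, and give the prover the initial option of replacing the whole protocol with one coin toss. Express the final test of the verifier in CNF, using auxiliary existential variables placed last. We get a stochastic formula with $p=1$ if $z\in L$ and $p=1/2$ otherwise, and we set $\omega=2$. If $L\in\NP$, we may instead use an ordinary CNF formula with $p=L(z)$, and set $\omega=1$. In both cases, $\omega(1-p)=1-L(z)$.

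Create a waiver $o$ of weight $\omega$, and two literal vertices $x,\overline{x}$ joined by an edge for each variable. For each clause with $k$ literals, create a clique on $k+1$ new vertices. Join one of them to each of the $k$ literals, and the last one to $o$. All vertices other than $o$ have weight $2$, except that the positive literal of a random variable has weight $4$.

The process goes through the variables in order. For a random variable $x$, it has a coin step on $x$ followed by an edge step on $x\overline{x}$. For an existential variable, it only has the edge step. A last step contains all remaining edges. If there are no random variables, all steps can be merged into one.

Every run defines an assignment: a random variable is true if its coin comes up heads, and an existential variable $x$ is true if the controller chooses $x$ on the edge $x\overline{x}$. Thus every controller defines a prover. Let $\beta$ be the total weight of the true literals, plus $2k$ for each clause with $k$ literals. Its expectation $\kappa$ depends neither on the controller nor on $\omega$.

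The marked vertices form a vertex cover. Hence a clique on $k+1$ vertices has marked weight at least $2k$. Also, the marked weight in $\{x,\overline{x}\}$ is at least the weight of the true literal, with equality only if the false literal is unmarked. So the cost is at least $\beta$, and it is at least $\beta+2$ if one of these inequalities is strict. If none is strict, then no false literal is marked and every clique has an unmarked vertex, so a false clause forces $o$ to be marked. In all cases, the cost is at least $\beta+\omega$ when the formula is false.

Conversely, the controller can follow an optimal prover and choose the true literal on each edge $x\overline{x}$. In each clique, it then spares one vertex, joined to a true literal if possible and to $o$ otherwise. This costs at most $\beta$ if the formula is true, and at most $\beta+\omega$ otherwise. Therefore $\val(\Pi)=\kappa+\omega(1-p)$. The same argument with weight $0$ gives $\val(\Pi^0)=\kappa$.
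\end{proof}

\section{\PSPACE-hardness of not losing for TTPs}\label{sec:hard}

\begin{theorem}\label{thm:det}
\leavevmode
\begin{enumerate}[label=(\roman*),noitemsep]
\item Alice has a polynomial-time strategy that ensures a nonnegative score on all instances if and only if $\Ptime=\PSPACE$. The same equivalence holds for instances made of TTPs with efficiencies written in unary.
\item If she has such a strategy on instances made of TTPs with efficiencies at most $97$, then $\Ptime=\NP$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:rand}
Let $\varepsilon\in(0,1)$, and let $\strat$ be a randomized polynomial-time strategy for Alice.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Unless $\BPP=\PSPACE$, for infinitely many $n$ there is an instance made of $n$ TTPs with efficiencies at most $n^{\varepsilon}$ on which Bob can make the expected score of $\strat$ less than $-n^{1-\varepsilon}$.
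\item Unless $\NP\subseteq\Ppoly$, the same holds with efficiencies at most $97$.
\end{enumerate}
\end{theorem}

\subsection*{Overview of the construction}

Both theorems use the same construction. Fix $L\in\PSPACE$, an even number $N$, and words $z_1,\dots,z_N$ of length at most $s$. Let $\Pi_1,\dots,\Pi_N$ be the processes given by Lemma~\ref{lem:process}, on disjoint vertex sets, with waivers $o_1,\dots,o_N$. Let $R\ge1$ be the largest number of steps in any one of them.

The draft starts with an opening, in which the players share out the keys and some agents called {\em licenses}. However the licenses are split, each player ends up with a private version of all $N$ processes. A player scores the cost of his or her own version, in which the opponent acts as the controller. The draft contains no randomness, so each coin is represented by an agent, and its outcome is decided by who picks that agent. Since the players share the coins of all the processes, their total effect stays close to its expectation. Finally, the $i$-th key fills the waiver of $\Pi_i$ for its owner, which makes its worth depend on $L(z_i)$.

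\subsection*{Patterns}

We create one task for each vertex, and four tasks called {\em slots} for each edge. We then define the following efficiency vectors, called {\em patterns}. Only their nonzero entries are listed.
\begin{itemize}[noitemsep]
\item If step $r$ of a process is a coin step on $u$, there is a {\em coin} of level $r$, with efficiency $w(u)$ in $u$.
\item If step $r$ of a process contains the edge $uv$, each slot $S$ of this edge has two {\em arrows} of level $r$. Both have efficiency $16$ in $S$. One {\em points to} $u$ and has efficiency $w(u)$ in $u$. The other points to $v$ and has efficiency $w(v)$ in $v$.
\item Each slot $S$ has a {\em reserve} of level $R+1$, with efficiency $16$ in $S$.
\end{itemize}

\subsection*{Copies, licenses and keys}

The patterns are not themselves agents of the draft. Set
\[
\Lambda_r=16(R+2-r)\quad\text{for } 1\le r\le R+1,\qquad \Omega=2\Lambda_1+1 .
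\]
For each pattern $a$ and each $k\in\{1,2\}$, we create a new task $T_{a,k}$ and two agents: a {\em copy} $X_{a,k}$ and its {\em license} $Y_{a,k}$. They have the same level as $a$, and their efficiencies are given in Figure~\ref{fig:gadgets}. The licenses $Y_{a,1}$ and $Y_{a,2}$ are {\em twins}.

\begin{figure}[ht]
\centering
\begin{tabular}{l|c||c|c|c}
Pattern $a$ of level $r$ & Agent & $T_{a,k}$ & $u$ & $S$\\ \hline\hline
Coin on $u$ & $X_{a,k}$ & $\Lambda_r$ & $w(u)$ & $0$\\
 & $Y_{a,k}$ & $\Omega+\Lambda_r$ & $0$ & $0$\\ \hline
Arrow of $S$ pointing to $u$ & $X_{a,k}$ & $\Lambda_r$ & $w(u)$ & $0$\\
 & $Y_{a,k}$ & $\Omega+\Lambda_r$ & $0$ & $\Omega+16$\\ \hline
Reserve of $S$ & $X_{a,k}$ & $\Lambda_r$ & $0$ & $16$\\
 & $Y_{a,k}$ & $\Omega+\Lambda_r$ & $0$ & $0$
\end{tabular}
\caption{Copies and licenses. All efficiencies that are not shown are zero.}
\label{fig:gadgets}
\end{figure}

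Finally, for each $i$, we create a {\em key} $K_i$ whose only nonzero efficiency is $\Omega+2$ in $o_i$. We call $K_i$ {\em true} if $z_i\in L$, and {\em false} otherwise. For a set $I\subseteq\{1,\dots,N\}$ with complement $\overline{I}$, define
\[
\Delta(I)=\sum_{i\in I}L(z_i)-\sum_{i\in\overline{I}}L(z_i).
\]
When $I$ indexes Alice's keys, this is her lead in true keys.

The instance consists of the copies, licenses and keys. All of them are TTPs, the largest efficiency is at most $\Omega+\Lambda_1=48R+49$, and the construction takes time polynomial in $N$ and $s$.

\subsection*{Balanced positions}

A position is {\em balanced} if all copies are free, and each player holds $N/2$ keys and one license of each pattern. A copy is then on the {\em side} of the player who holds its license, so each side has exactly one copy of each pattern. Let $\opt_I$ denote the assignment value of a set of patterns when the tasks $o_i$ with $i\in I$ are deleted.

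\begin{lemma}\label{lem:formula}
Consider a balanced position in which $I$ indexes Alice's keys, and any distribution of the copies. Let $\cX_A$ (resp.\ $\cX_B$) be the set of patterns of the copies that Alice (resp.\ Bob) gets on her (resp.\ his) own side. Let $m_r$ be the number of patterns of level $r$, and let $a_r$ be the total number of copies of level $r$ that Alice gets. Then the score is
\begin{equation}\label{eq:formula}
\opt_I(\cX_A)-\opt_{\overline{I}}(\cX_B)+\sum_{r=1}^{R+1}\Lambda_r(a_r-m_r).
\end{equation}
\end{lemma}

\begin{proof}
Consider a copy $X$ of level $r$, its license $Y$, and their task $T$, in which all other agents have efficiency zero. A player who holds only one of $X,Y$ may as well assign it to $T$, where it has its largest efficiency.

A player who holds both can collect $\Omega+\Lambda_r$ by assigning $Y$ to $T$. That player can also collect $\Omega+\Lambda_r+e$ by occupying one more task, in which the pattern has efficiency $e>0$. For the slot of an arrow, this is done by assigning $Y$ to the slot and $X$ to $T$. In the other cases, it is done by assigning $X$ to the task and $Y$ to $T$. No other use of $X$ and $Y$ is better. Indeed, using only one of them yields at most $\Omega+\Lambda_r$. The only remaining way to use both is, for an arrow, to assign $Y$ to the slot and $X$ to a vertex, and then nothing is lost by moving $Y$ to $T$ since $\Lambda_r\ge16$.

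Thus each license contributes $\Omega+\Lambda_r$. Each copy acts as its pattern for the holder of its license, and is worth $\Lambda_r$ to the other player. Moreover, the holder of $K_i$ may as well assign it to $o_i$. The contributions of the licenses and keys cancel because the position is balanced. At level $r$, the number of copies that Alice gets on Bob's side, minus the number that Bob gets on Alice's side, is $a_r-m_r$. This gives \eqref{eq:formula}.
\end{proof}

The next lemma is the core of the reduction. Note that its error term does not depend on $N$.

\begin{lemma}\label{lem:balanced}
If $\pos$ is a balanced position in which $I$ indexes Alice's keys, then $\score_A(\pos)\le\Delta(I)+6R+8$.
\end{lemma}

\begin{proof}
Suppose that Alice gives Bob a copy in exchange for a copy of a smaller level. The last term of \eqref{eq:formula} increases by at least $16$. The rest decreases by at most $16$, since the copy she gives away lies on one side only and patterns have efficiencies at most $16$. By Lemma~\ref{lem:exchange}, both players always have an optimal pick in the smallest level that is not exhausted. We may therefore require both of them to play in this way, without changing the optimal score. Level $r$ has $2m_r$ copies, so Alice starts every level and $a_r=m_r$.

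Bob splits each level into three groups: the coins of both sides, the other copies on Alice's side, and the other copies on his own side. Each group has even size, and Bob always replies in the group where Alice has just played.

For each $i$, he also maintains two imaginary runs $A_i$ and $B_i$. If $i\in I$, then $A_i$ is a run of $\Pi_i^0$ and $B_i$ is a run of $\Pi_i$. If $i\notin I$, it is the other way round. Step $r$ of each run, if it exists, is performed during level $r$. Define
\[
\Phi=\sum_{i=1}^N\bigl(\val(A_i)-\val(B_i)\bigr).
\]
By Lemma~\ref{lem:process}, and because $|I|=|\overline{I}|$, we initially have $\Phi=\Delta(I)$. We now describe Bob's replies in each group.

\medskip\noindent{\em Coins.}
The coin of $A_i$ comes up heads if Alice picks its copy on her side. The coin of $B_i$ comes up heads if Bob picks its copy on his side. For each of these coins, let $\delta$ be the value of its run after heads minus the value after tails. An extra mark increases the cost by an amount between $0$ and $4$, so $0\le\delta\le4$. The value before the toss is the average of the two, and distinct coins of a level belong to distinct runs. Hence whoever picks the copy moves $\Phi$ by $\delta/2$ in his or her own favor.

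Bob always picks a free coin with the largest $\delta$. Each of Alice's picks in the group, except the first, is then compensated by Bob's previous pick. So $\Phi$ increases by at most $2$ per level.

\medskip\noindent{\em Arrows on Alice's side.}
At the start of the level, Bob performs the corresponding edge steps of the runs $A_i$ optimally, which leaves $\Phi$ unchanged. Call an arrow {\em forbidden} if it points to the endpoint that was not chosen for its edge. Each slot has one forbidden arrow. Within the group, Bob applies the first possible rule:
\begin{enumerate}[label=(\arabic*),noitemsep]
\item if he holds one arrow of a slot and the other is free, he picks it, and we call the slot {\em dead};
\item if both arrows of some slot are free, he picks the forbidden one;
\item otherwise, he picks any free arrow.
\end{enumerate}
Say that Alice {\em opens} a slot if she is the first to pick one of its arrows. She can only get the forbidden arrow of a slot that she opens. Suppose that she opens a slot, and that this is not her first pick in the group. Bob's previous pick in the group followed rule (1) or rule (2). In the latter case, his next pick follows rule (1). Every such opening thus comes just before or just after a use of rule (1), in the sequence of picks of the group. Summing over the levels, the number $f$ of forbidden arrows that Alice gets and the number $d$ of dead slots satisfy
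\begin{equation}\label{eq:forbidden}
f\le 2d+R.
\end{equation}

\noindent{\em Arrows on Bob's side.}
When Alice picks an arrow, Bob picks the other arrow of the same slot. He gets four arrows per edge, and at least two of them point to the same endpoint. He chooses such an endpoint in the run $B_i$. No choice of the controller can decrease the value of a run, so $\Phi$ does not increase.

\medskip\noindent{\em Reserves.}
On Alice's side, Bob picks reserves of dead slots for as long as possible, and he gets at least $(d-1)/2$ of them. On his own side, he splits the four reserves of each edge into two pairs. One pair is made of two slots in which his arrow points to the chosen endpoint. He replies within the pairs, so he gets one reserve of each pair.

\medskip\noindent{\em The final score.}
Let $c_A$ and $c_B$ be the total costs of the runs $A_i$ and of the runs $B_i$. At the end, $\Phi=c_A-c_B$, so
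\[
c_A-c_B\le\Delta(I)+2R.
\]
Let $J$ be the number of slots. The set $\cX_A$ scores nothing in a dead slot whose reserve Bob has picked. It can only score in an unmarked vertex by using a forbidden arrow. By \eqref{eq:forbidden},
\[
\opt_I(\cX_A)\le 16J-8(d-1)+c_A+4f\le 16J+c_A+4R+8.
\]
Bob can fill every slot with his arrow. He fills each vertex marked by a coin in a run $B_i$ with that coin. Every other marked vertex $u$ of positive weight was chosen on some edge. In one slot of that edge, he holds both the arrow pointing to $u$ and the reserve, so he moves the arrow to $u$ and fills the slot with the reserve. Distinct vertices use distinct edges, hence
\[
\opt_{\overline{I}}(\cX_B)\ge 16J+c_B.
\]
By \eqref{eq:formula}, the score is at most $c_A-c_B+4R+8\le\Delta(I)+6R+8$.
\end{proof}

\subsection*{The opening}

Alice's strategy need not be optimal, so we cannot assume that it leads to a balanced position. We say that Bob plays {\em regularly} if, as long as some key or license is free, he applies the first possible rule:
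\begin{enumerate}[label=(\arabic*),noitemsep]
\item if Alice has just picked a license whose twin is free, he picks the twin;
\item he picks a key of his choice;
\item he picks a license;
\end{enumerate}
and if he plays optimally afterwards.

\begin{lemma}\label{lem:opening}
Suppose that Bob plays regularly, and let $I$ index the keys that Alice picks. However she plays, $|I|\le N/2$ and the score is at most $\Delta(I)+38R+40$.
\end{lemma}

\begin{proof}
Alice never gets two twin licenses. Whenever she picks a key, Bob replies with a key if one remains, so $|I|\le N/2$ as $N$ is even. Let $\pos$ be the position just after the last key or license is picked. Let $\ell$ be $N/2-|I|$ plus the number of pairs of twins held entirely by Bob. In $\pos$, Bob holds no copy, and he holds $2\ell$ more keys and licenses than Alice. She has made at most one pick more than he has, so she holds at most $2\ell+1$ copies.

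A license adds at least $\Omega$ to the value of any team, since it can be assigned to its task $T_{a,k}$, where it displaces an efficiency of at most $\Lambda_r$. The same is true of a key, which displaces an efficiency of at most $2$. Transfer $\ell$ keys and licenses from Bob to Alice, so that each player has $N/2$ keys and one license of each pattern. This increases the score of every continuation by at least $2\ell\Omega$. Then set Alice's copies free. We get a balanced position $\pos'$, in which the set $I'$ indexing her keys satisfies $\Delta(I')\le\Delta(I)+2\ell$. Copies have efficiencies at most $\Lambda_1$, so Lemmas~\ref{lem:release} and~\ref{lem:balanced} give
\begin{align*}
\score_A(\pos)&\le\score_A(\pos')+2\Lambda_1(2\ell+1)-2\ell\Omega\\
&\le\Delta(I)+6R+8+2\Lambda_1+2\ell(1+2\Lambda_1-\Omega)\\
&=\Delta(I)+38R+40.
\end{align*}
By \eqref{eq:nz}, the bound also holds if Bob is the next player in $\pos$.
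\end{proof}

To summarize, there is a polynomial $c$, depending only on $L$, such that the instance has between $N$ and $Nc(s)$ agents, its efficiencies are at most $c(s)$, and regular play guarantees
\begin{equation}\label{eq:main}
\text{score}\le\Delta(I)+c(s).
\end{equation}
If $L\in\NP$, we can take $R=1$. The efficiencies are then at most $97$, and the score is at most $\Delta(I)+78$.

\subsection*{Deterministic strategies}

A strategy that never loses need not identify the true keys. For instance, if all the words are equal, Alice can take any half of the keys. What it does provide is the following weak form of guessing. Call $L$ {\em half-guessable} if there are a polynomial $Q$ and a deterministic polynomial-time algorithm that, given an even number $N$ of words $z_i$ of length at most $s$, outputs signs $y_i\in\{-1,1\}$ with
\begin{equation}\label{eq:guess}
\sum_{i=1}^N y_i\bigl(2L(z_i)-1\bigr)\ge-Q(s).
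\end{equation}
Random signs would fluctuate by about $\sqrt N$, whereas $Q(s)$ does not depend on $N$. We exploit this with many short questions whose answers are almost three-wise independent over a list of candidates.

\begin{lemma}\label{lem:list}
Suppose that every language in \PSPACE\ is half-guessable. Let $F$ be a function computable in polynomial space such that the length of $F(x)$ is a polynomial in $|x|$. Then, given $x$, one can compute in polynomial time a list that contains $F(x)$.
\end{lemma}

\begin{proof}
We identify binary strings with integers. For integers $p\ge2$ and $v\ge0$, let
\[
h_{p,v}(u)=(-1)^{\langle v,\;u\bmod p\rangle},
\]
where the inner product is taken between binary expansions. Let $L\in\PSPACE$ be the set of tuples $(x,j,p,v)$ such that $h_{p,v}$ equals $1$ on the $j$-bit prefix of $F(x)$, and let $Q$ be as in \eqref{eq:guess}. We will only use integers $j,p,v$ that are bounded by a polynomial in $|x|$. Hence, apart from finitely many $x$, our tuples have length at most $3|x|$. Let $C$ be the least positive even integer with $C\ge Q(3|x|)$, and set
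\[
N=C^2+4,\qquad M=N^8+1.
\]
It suffices to show that, in any set $U$ of $M$ strings of length $j$, we can find in polynomial time a string that is not a prefix of $F(x)$. Indeed, we can then grow a list of candidate prefixes one bit at a time, pruning it to fewer than $M$ strings after each extension.

The product of the pairwise differences in $U$ has fewer than $jM^2$ prime factors. So we can find, among the first $jM^2$ primes, a prime $p$ modulo which the elements of $U$ are distinct. Let $b$ be the bit length of $p$, and let $\Ex$ denote the average over $u\in U$. By orthogonality, the average of $(\Ex\, h_{p,v})^2$ over $v\in\FF_2^b$ is $1/M$. Call $v$ {\em biased} if $|\Ex\, h_{p,v}|>N^{-3}$. The proportion of biased vectors is at most $N^6/M<N^{-2}$.

Choose $v_1,\dots,v_N\in\FF_2^b$ successively, so that no sum of one, two or three of them with distinct indices is biased. Each choice must avoid at most $N^2$ translates of the set of biased vectors, so it is possible. It can be found by exhaustive search, since $2^b\le2p$.

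Run the guessing algorithm on the $N$ words $(x,j,p,v_i)$, and define
\[
g(u)=\sum_{i=1}^N y_i\,h_{p,v_i}(u).
\]
By \eqref{eq:guess}, the $j$-bit prefix of $F(x)$ satisfies $g\ge-C$. On the other hand, expanding the powers of $g$ and using the choice of the $v_i$, we get
\[
|\Ex\, g|\le N^{-2},\qquad \Ex\, g^2\ge N-1,\qquad |\Ex\, g^3|\le1 .
\]
Therefore,
\begin{align*}
\Ex\bigl[(g+C)(g-C)^2\bigr]&=\Ex\, g^3-C\,\Ex\, g^2-C^2\,\Ex\, g+C^3\\
&\le 2-C(N-1)+C^3=2-3C<0.
\end{align*}
So some $u\in U$ satisfies $g(u)<-C$, and this string is not a prefix of $F(x)$.
\end{proof}

To pass from lists to exact answers, we use an idea from enumerative counting~\cite{CH}: a short list of polynomials can be told apart by their values at a single point.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
(i) Optimal picks can be computed in polynomial space by exploring the game tree. If $\Ptime=\PSPACE$, Alice can thus play optimally in polynomial time.

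Conversely, suppose that she has a polynomial-time strategy that ensures a nonnegative score for TTPs with unary efficiencies. Given $L\in\PSPACE$ and words $z_1,\dots,z_N$, build our instance, whose unary encoding has polynomial size. Run her strategy against regular play, with arbitrary choices of keys, until all keys are picked. This takes polynomial time, because the part where Bob plays optimally is never simulated. Her strategy would not lose if the play were continued, so \eqref{eq:main} gives $\Delta(I)\ge-c(s)$. Set $y_i=1$ for $i\in I$ and $y_i=-1$ otherwise. Since $|I|\le N/2$,
\[
\sum_{i=1}^N y_i\bigl(2L(z_i)-1\bigr)=2\Delta(I)-\sum_{i=1}^N y_i\ge-2c(s).
\]
Hence every language in \PSPACE\ is half-guessable, and Lemma~\ref{lem:list} applies.

Let $\psi$ be a sufficiently long quantified Boolean formula, and take the polynomials of Lemma~\ref{lem:arith}. We evaluate $f_i(x)$ recursively, the case $i=m$ being immediate. For $i<m$, let $q$ be the univariate polynomial obtained from $f_{i+1}$ by fixing all coordinates except $j_i$ as in $x$. By interpolation, its coefficients can be computed from $(\psi,i,x)$ in polynomial space. Lemma~\ref{lem:list}, applied to the suitably padded string of coefficients, gives a list of $\ell$ distinct polynomials of degree at most $d$ that contains $q$. Here $\ell$ is bounded by a fixed polynomial in $|\psi|$.

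Two polynomials of the list agree on at most $d$ points. Among any $d\ell^2+1$ elements of $\FF$, we can therefore find an element $\tau$ at which they all differ. The value $q(\tau)$ is a value of $f_{i+1}$, and we compute it with one recursive call. It identifies $q$ in the list, and then $q(0)$ and $q(1)$ give $f_i(x)$. The recursion has depth $m$ and does not branch, so we obtain $f_0$ in polynomial time. Thus $\Ptime=\PSPACE$.

(ii) Let $L$ be the set of satisfiable CNF formulas, and take $N=160$ and $R=1$. The same simulation yields a set $I$ with $|\overline{I}|\ge80$ and $\Delta(I)\ge-78$. In particular, $\overline{I}$ is not the set of indices of the satisfiable formulas. Theorem~\ref{thm:mc} gives $\Ptime=\NP$.
\end{proof}

\subsection*{Randomized strategies}

If Bob chooses his keys blindly, then Alice can do about as well by choosing hers at random. For Theorem~\ref{thm:rand}, Bob goes after the true keys. To keep up with him, Alice has to predict which keys are true before he reaches them.

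\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Suppose that the conclusion of (i) or (ii) fails. Then, on all instances of the relevant kind with $n$ large enough, $\strat$ has expected score at least $-n^{1-\varepsilon}$ against every strategy of Bob. Let $L$ be any language in \PSPACE\ in case (i), and any language in \NP\ in case (ii), where we take $R=1$. Given $s$, choose a large enough even number $N\ge100$, polynomial in $s$, such that
\[
c(s)\le N^{\varepsilon}\qquad\text{and}\qquad (Nc(s))^{1-\varepsilon}+c(s)\le N/100 .
\]
The assumption on $\strat$ applies to the instance built from any $N$ words of length $s$. By \eqref{eq:main}, we have $\Ex\,\Delta(I)\ge-N/100$ against any regular play.

\medskip\noindent{\em Bob's choice of keys.}
Bob scans the keys once, in the order $K_1,\dots,K_N$. Whenever he has to pick a key, he advances the scan to the next key that is both free and true, and picks it. Once the scan has run past $K_N$, he picks arbitrary keys.

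Call a pick of a key by Alice {\em early} if the scan has not reached that key yet. Let $a$ and $b$ be the numbers of true keys picked by Alice and Bob, so that $\Delta(I)=a-b$. All of Alice's true keys are picked early. Let $e$ be the number of false keys that she picks early. Bob answers each early pick, except possibly the last one, with a true key. Hence $b\ge a+e-1$, and
\begin{equation}\label{eq:early}
a-e\ge 2a-b-1=\frac{a+b}{2}+\frac32\,\Delta(I)-1 .
\end{equation}

\noindent{\em A predictor.}
Let $\cD$ be any distribution on $\{0,1\}^s$, and let $\pi$ be the probability of $L$ under $\cD$. Given $z$ drawn from $\cD$, we predict $L(z)$ as follows. Choose a uniformly random index $i$, set $z_i=z$, and use $N-1$ independent labeled examples for the other words. Simulate $\strat$ against Bob until Alice picks $K_i$ or the scan reaches $K_i$. This takes polynomial time and does not require $L(z)$. Answer $1$ in the first case, and a random bit in the second.

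The index $i$ is independent of the sequence $(z_1,\dots,z_N)$ and of the resulting play. So the answer is correct with probability $\frac12+\frac{1}{2N}\Ex[a-e]$. If $\pi\ge2/5$, then \eqref{eq:early} gives
\[
\frac{\Ex[a-e]}{N}\ge\frac15-\frac{3}{200}-\frac1{100}\ge\frac16,
\]
and the predictor is correct with probability at least $7/12$. If $\pi<2/5$, then the constant answer $0$ is correct with probability at least $7/12$. Fixing the examples and all random choices turns the predictor into a circuit, whose size is bounded by a polynomial in $s$ that does not depend on $\cD$.

\medskip\noindent{\em Case (ii).}
For every $\cD$, some circuit of that size is correct with probability at least $7/12$. By the minimax theorem, some distribution on these circuits is correct with probability at least $7/12$ on every word of length $s$. By the Chernoff bound, the majority of some $O(s)$ of them is correct on all $2^s$ words. Hence $\NP\subseteq\Ppoly$.

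\medskip\noindent{\em Case (i).}
If $\pi\ge2/5$, Markov's inequality shows that our random circuit has error at most $0.43$ with probability at least $0.03$. Generate $O(\log(1/\delta))$ such circuits, test them and the constant $0$ on fresh examples, and keep the best. For every $\cD$, this achieves error at most $0.45$ with probability at least $1-\delta$. So the conclusion of Theorem~\ref{thm:boost} holds for every language in \PSPACE.

We finish with the bootstrapping argument of~\cite{IW,TV}. Let $L$ be the set of tuples $(\psi,i,x,j)$ such that the $j$-th bit of $f_i(x)$ is $1$, encoded with a length that only depends on $\psi$. Given a sufficiently long $\psi$, we build for $i=m,m-1,\dots,0$ a randomized circuit that computes $f_i$ at every point with exponentially small error probability. This is immediate for $i=m$.

Given the circuit for $f_{i+1}$, we can evaluate $f_i$ by Lemma~\ref{lem:arith}, and thus generate labeled examples with $x$ uniform in $\FF^k$. Learn each bit of $f_i$ with error at most $1/(10(d+1)\log_2|\FF|)$. The resulting circuit agrees with $f_i$ on all but a fraction $1/(10(d+1))$ of the points. To evaluate $f_i$ at an arbitrary point $x$, choose $y\in\FF^k$ uniformly, apply this circuit to $x+\tau y$ for $d+1$ distinct nonzero values of $\tau$, and interpolate at $\tau=0$. Each of these points is uniform, so the result is correct with probability at least $9/10$. Repetition and majority vote make the error probability exponentially small.

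The learner only sees the examples, and not the circuit that labeled them. The circuits of all stages therefore have size bounded by one fixed polynomial in $|\psi|$. Taking $\delta=1/(10m\log_2|\FF|)$ in each call to the learner, we obtain $f_0$ in polynomial time with probability at least $2/3$. Hence $\BPP=\PSPACE$.
\end{proof}

\section{An explicit strategy for OTPs}\label{sec:otp}

When all agents are OTPs, the draft is a sum of games, one per task. The existence of an efficient strategy is then to be expected from the classical theory of means and temperatures~\cite{hanner,WW}. We work out the resulting rule and give a direct proof.

Attach each agent to the task where its efficiency is nonzero, or to an arbitrary task if there is none, and discard the tasks with no agent. Consider a task whose agents have efficiencies $x_1\ge\dots\ge x_m$. Set $x_k=\mu_k=0$ for $k>m$, and
\[
\mu_k=\max\Bigl(x_{k+1},\ \frac{x_k+\mu_{k+1}}2\Bigr)\qquad\text{for }k=m,m-1,\dots,1.
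\]
By induction, $\mu_k\le x_k$. During the game, the task has a {\em potential} and a nonnegative {\em heat}, defined as follows. The sign is $+$ if Alice made the first pick in the task, and $-$ if Bob did.
\begin{itemize}[noitemsep]
\item If no pick has been made in the task, its potential is $0$ and its heat is $x_1-\mu_2$.
\item If $k-1\ge1$ picks have been made in it, all by the same player, then that player {\em controls} the task. Its potential is $\pm(x_1-\mu_k)$ and its heat is $x_k-\mu_k$.
\item If both players have picked in it, and the second of them entered at the $k$-th pick, then the task is {\em closed}. Its potential is $\pm(x_1-x_k)$ and its heat is $0$.
\end{itemize}
Note that a task with no free agent has heat $0$.

\begin{theorem}\label{thm:otp}
When all agents are OTPs, the following polynomial-time strategy ensures a nonnegative score for Alice: among the tasks that have a free agent, choose one with the largest heat, and pick its most efficient free agent.
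\end{theorem}

\begin{proof}
The numbers $\mu_k$ are multiples of $2^{-m}$, so the strategy runs in polynomial time.

Consider a pick that changes the heat of a task from $h$ to $h'$. We claim that it moves the potential by exactly $\max(h,h')$ in favor of the player who makes it. The first pick in a task gains $x_1-\mu_2=h\ge h'$. A pick that closes the task gains $x_k-\mu_k=h$, and $h'=0$. A pick in a closed task changes nothing. Finally, a pick by the player who controls the task gains $\mu_k-\mu_{k+1}$. By the definition of $\mu_k$, this is at least $h'=x_{k+1}-\mu_{k+1}$ and at least $h=x_k-\mu_k$, with equality in one of the two. This proves the claim, and also shows that the heat can only increase in this last case.

Let $\Phi$ be the sum of the potentials and $H$ the largest heat. We show that $\Phi\ge H$ after each of Alice's picks. By the claim, this holds whenever $\Phi\ge0$ before her pick, and in particular after her first pick. Now suppose that $\Phi\ge H$ and that Bob picks. If he gains at most $H$, then $\Phi\ge0$ afterwards, as required. Otherwise, he controls the task where he played, and his gain is its new heat $h'>H$. That task is now the only hottest one, so Alice closes it and regains $h'$. Over these two picks, $\Phi$ is unchanged and $H$ has not increased. It follows that $\Phi\ge0$ at the end of the game, whoever picks last.

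It remains to compare $\Phi$ with the score. If Alice's first pick in a task is the $k$-th pick made there, then its efficiency is at least $x_k$. If Bob's first pick in a task is the $k$-th pick made there, then Alice has taken the $k-1$ best agents, so Bob scores at most $x_k$ in it. A task that is still controlled at the end has potential $\pm x_1$. Hence each task contributes at least its potential to the score, and the score is at least $\Phi\ge0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The first player of a draft can always avoid losing. We have seen that she can do so with a greedy rule when agents have one nonzero efficiency, and that with two she cannot do so in polynomial time unless $\Ptime=\PSPACE$. In terms of fair division, the first of two players with an OXS valuation can always protect herself from envy in round-robin. However, unless $\NP\subseteq\Ppoly$, she cannot efficiently guarantee envy-freeness even up to $n^{1-\varepsilon}$ goods against an arbitrary opponent.

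Our instances have many tasks, and we do not know whether an efficient non-losing strategy exists when the number of tasks is fixed. Theorem~\ref{thm:rand} also leaves open whether Alice can efficiently secure a fraction $1-\varepsilon$ of the value of Bob's team, for every fixed $\varepsilon>0$. Finally, our reductions extract information from many of Alice's picks together, unlike those of~\cite{BG}. It would be interesting to know whether finding a single non-losing first pick is already hard.

\end{document}
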